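# Weight Pushing and Branch Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the rule of Takimoto and Warmuth that renormalizes the edge weights of a series parallel digraph after a multiplicative update. Their theorem says that the rule gives every path its correct normalized weight. We prove this in one paragraph, by deleting the branches that the path does not take. Each deletion multiplies the kernel of the graph by one of the factors that the rule places on the path. Since the argument cancels no denominators, it also covers components of weight zero. Finally we extend it to regular expressions with stars.

## 1 Introduction

Suppose that each edge $e$ of a digraph carries a weight $v_e$ and receives a factor $b_e$ from a multiplicative update. We want new edge weights whose product along any source-to-sink path $P$ is

$$\frac{\prod_{e\in P}v_eb_e}{K(\boldsymbol v,\boldsymbol b)},\qquad\text{where}\quad K(\boldsymbol v,\boldsymbol b)=\sum_{P'}\prod_{e\in P'}v_eb_e .$$

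For series parallel digraphs, Takimoto and Warmuth [TW02] compute such weights by a recursion on the syntax tree. The correctness of this recursion is their Theorem 1. (We refer throughout to the conference text. The journal version is [TW03].)

Two kinds of proof are common for results of this type. The first is an induction on the tree, with separate cases for leaves, products and sums. It is used in [TW02], and for sum-product networks in [ZMP15]. The second attaches a quotient of normalizers to every inner node of a derivation tree and cancels numerators against denominators. It is used for the renormalization of weighted grammars [Chi99, AMP99], as presented in [CSM+23, Section 4.2.6]. See [RWV17] for the corresponding construction in on-line learning. Mohri's Weight Pushing algorithm [Moh98] has a similar cancellation along the path. However, its weights are defined by a different formula, so to use it here one would first have to prove that this formula agrees with the recursion.

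In this paper we fix the path and shrink the graph until only the path is left. There is one kind of step, and the only quantity to follow is the kernel of the remaining graph. Leaves and concatenations need no cases of their own, and no fractions are multiplied out or cancelled.

The underlying idea, to fix one choice at a time and follow the total weight of what remains, is familiar from sampling by self-reduction [JVV86]. The closest use of it that we know is Goodman's proof for grammar renormalization [Goo98, Theorem 2.9]. He compares the total weight of the completions of a partial derivation in the old and the new grammar, assuming that both grammars have total weight one. We need this quantity only for the old weights, and we assume no normalization.

Section 2 states the rule. Section 3 proves the theorem (Section 3.1) and then treats stars (Section 3.2). The proofs use no earlier results.

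## 2 Preliminaries

A series parallel digraph $G$ is given by an expression built from distinct edges by concatenation ($\circ$) and union ($+$). Concatenation identifies the sink of each operand with the source of the next. Union identifies all the sources, and also all the sinks. The nodes of the syntax tree are the *components* of $G$, and we call the children of a union its *branches*.

Let $\mathcal P(H)$ be the set of source-to-sink paths of an expression $H$. A path through a concatenation passes through every child, and a path through a union takes exactly one branch. We fix $v_e,b_e\ge0$ and write

$$K^H=\sum_{P\in\mathcal P(H)}\prod_{e\in P}v_eb_e$$

for the kernel of $H$. The kernel of a union is the sum of the kernels of its branches. By the distributive law, the kernel of a concatenation is the product of the kernels of its children.

For a branch $D$ of a union $C$, let $r_D=K^D/K^C$. If $K^C=0$, then also $K^D=0$, and we let $r_D$ be any number. In either case

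$$K^D=r_D\,K^C. \tag{1}$$

The rule of [TW02] defines a weight for each edge $e$ of each component $C$. With $D$ denoting the child of $C$ that contains $e$, it reads

$$\tilde v_e^C=\begin{cases}1&\text{if } C=e,\\ r_D\,\tilde v_e^D&\text{if $C$ is a union and $e$ leaves the source of $D$,}\\ \tilde v_e^D&\text{otherwise.}\end{cases} \tag{2}$$

In words, all weights start at one, and each branch $D$ multiplies those of its edges that leave its source by $r_D$.

## 3 Cutting a Digraph Down to a Path

### 3.1 Series Parallel Digraphs

We state the theorem with its denominator cleared. Dividing by $K^H$ gives Theorem 1 of [TW02] whenever the quotient in that theorem is defined.

**Theorem 1.** *Every component $H$ of $G$ and every path $P\in\mathcal P(H)$ satisfy*

$$K^H\prod_{e\in P}\tilde v^H_e=\prod_{e\in P}v_eb_e. \tag{3}$$

*Proof.* Start with the expression $H$. As long as a union is left, pick an outermost one, $C$, and replace it by the branch $D$ that $P$ takes. Since only concatenations lie above $C$, the path $P$ does pass through $C$, and $K^C$ is a factor of the current kernel. So by (1) the step multiplies the kernel by $r_D$. Every branch taken by $P$ is selected once, and in the end only $P$ is left. Thus

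$$K^H\prod_{D\text{ taken by }P}r_D=\prod_{e\in P}v_eb_e .$$

The product on the left is $\prod_{e\in P}\tilde v_e^H$, because (2) puts $r_D$ on exactly one edge of $P$ if $P$ takes $D$ (its first edge in $D$), and on none otherwise. □

For example, let $H=e_1+((e_2+e_3)(e_4+e_5)+e_6)e_7$ and $P=e_2e_5e_7$. Take all $v_eb_e=1$, so that the kernel counts paths. The steps are as follows.

| Current expression | Kernel | Factor $r_D$ | Edge of $P$ that receives it |
|---|---|---|---|
| $e_1+((e_2+e_3)(e_4+e_5)+e_6)e_7$ | 6 | | |
| $((e_2+e_3)(e_4+e_5)+e_6)e_7$ | 5 | $5/6$ | $e_2$ |
| $(e_2+e_3)(e_4+e_5)e_7$ | 4 | $4/5$ | $e_2$ |
| $e_2(e_4+e_5)e_7$ | 2 | $1/2$ | $e_2$ |
| $e_2e_5e_7$ | 1 | $1/2$ | $e_5$ |

Note that the proof allows any of the kernels to vanish. This can happen under the assumptions of [TW02], which only require $K^G>0$.

### 3.2 Expressions with Stars

Section 5.3 of [TW02] states, without proof, an extension to the $*$-operation. It is not needed for Theorem 1, but the same argument gives it.

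The digraph of $C=D^*$ has a new source, a new sink and three new edges. The edge $\epsilon_1$ leads from the new source to the source of $D$, the edge $\epsilon_2$ from the source of $D$ to the new sink, and the edge $\epsilon_3$ from the sink of $D$ back to the source of $D$. Here $b_{\epsilon_i}=1$ and $v_{\epsilon_3}=1$. Paths may now repeat edges, and products over a path count edges with multiplicity. If $K^D<1$, then summing over the number of rounds through $D$ gives

$$K^C=\frac{v_{\epsilon_1}v_{\epsilon_2}}{1-K^D}.$$

At such a node we extend (2) by

$$\tilde v_e^C=\begin{cases}1&\text{if } e=\epsilon_1\text{ or }e=\epsilon_3,\\ 1-K^D&\text{if } e=\epsilon_2,\\ K^D\,\tilde v_e^D&\text{if $e$ is an edge of $D$ leaving its source,}\\ \tilde v_e^D&\text{otherwise.}\end{cases} \tag{4}$$

The numbers $K^D$ and $1-K^D$ are the usual probabilities of continuing and stopping a geometric loop (see e.g. [AT26]). The formula printed in [TW02] instead gives $\epsilon_1$ the weight $v_{\epsilon_1}$ and $\epsilon_2$ the weight $v_{\epsilon_2}/(1-K^D)$, and this needs correcting. Take $D=e$, $v_{\epsilon_1}=b_e=1$ and $v_e=v_{\epsilon_2}=1/2$. Then $K^C=1$, so the path $\epsilon_1\epsilon_2$ should receive weight $1/2$, whereas the printed formula gives it weight $1$.

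**Theorem 2.** *Assume that $K^D<1$ for every component $D^*$. Then the weights defined by (2) and (4) satisfy (3) for every component $H$ and every $P\in\mathcal P(H)$.*

*Proof.* Proceed as before, now picking a union or star that has only concatenations above it. A union is treated as in Theorem 1. If it is a star $C=D^*$, and $P$ makes $k\ge0$ rounds through $D$ on this visit, replace $C$ by $\epsilon_1(D\epsilon_3)^k\epsilon_2$. From then on, each copy of $D$ is matched with its own round. The replacement has kernel $v_{\epsilon_1}v_{\epsilon_2}(K^D)^k$, so the step multiplies the current kernel by $(1-K^D)(K^D)^k$. This is exactly what (4) puts on $P$ during the visit: $K^D$ on the first edge of each round, and $1-K^D$ on $\epsilon_2$. There is one step for each of the finitely many visits of $P$ to a union or star. Together the steps therefore multiply $K^H$ by $\prod_{e\in P}\tilde v_e^H$, and they leave only $P$, whose kernel is $\prod_{e\in P}v_eb_e$. □

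## 4 Conclusion

The factors that the rule of Takimoto and Warmuth places on a path are the factors by which the kernel shrinks as the graph is cut down to that path. This observation proves their theorem for all components and all non-negative weights. With one more kind of step, the unrolling of a loop, it also proves the corrected rule for stars.
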